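# Constant-Factor Robust Evidence Certificates for Linear Horn Reasoning under Bounded Source Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust evidence certificate is a set of records from which a Horn conclusion stays derivable after any $k$ sources are withdrawn. For reachability, minimum-cost flow finds an optimal certificate when every record has its own source, but not when records share sources. We study the underlying problem, bulk-robust shortest path: buy a cheapest arc set that keeps $t$ reachable from $s$ when any one of a list of arc sets, each of size at most $w$, fails. We give a deterministic $2^{O(w^5\log w)}$-approximation for arbitrary directed graphs, running in time $2^{O(w)}$ times a polynomial. For fixed $w\ge3$, the best previous ratio known to us was logarithmic, even in undirected graphs. The proof rests on a structure theorem: the minimal $s$–$t$ cuts of size at most $w$ in any digraph fall into a number of classes depending only on $w$, and each class is ordered like a family of minimum cuts. We obtain a constant-factor approximation for certification of linear Horn programs when the budget, the number of records per source, and the number of rules using each evidence atom are bounded. None of these four restrictions can be dropped unless P = NP.

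## 1 Introduction

An archived justification should remain usable when some of its sources are withdrawn. Yang (2026) formalizes this as the selection of a cheapest record set that entails a Horn target after every withdrawal of at most $k$ failure domains. That work gives an exact procedure with an exponential worst-case bound and identifies one polynomial case: reachability in which each edge has a private domain.

The model is meant for shared domains, where the flow argument breaks down. Edge-disjoint paths can fail together, and a robust selection need not contain domain-disjoint paths. Exact optimization is NP-hard even when each source supplies only four records (Proposition 1). The question is therefore how close an efficient algorithm can come, and whether its loss must grow with the size of the knowledge base.

**Example 1 (Delegated authority).** A decision is authorized if delegation records form a path from $s$ to $t$. An archive holds two chains $u_0,\dots,u_{n+1}$ and $v_0,\dots,v_{n+1}$, with $u_0=v_0=s$ and $u_{n+1}=v_{n+1}=t$. It also holds cross-delegations $u_iv_i$ for $1\le i\le n$. Provider $i$ hosts the three records
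$$F_i=\{u_iu_{i+1},\ u_iv_i,\ v_{i-1}v_i\}.$$
Withdrawing any provider destroys every proof, so further records must be bought. One purchase can repair many withdrawals: a new protected record $u_av_b$ repairs $F_i$ for all $a\le i\le b$.

Choosing such repairs is a covering problem. Adjiashvili, Stiller, and Zenklusen (2015) introduced its general form as *bulk-robust* optimization. For paths in undirected graphs, with failure sets of size at most $w$, they obtained a logarithmic ratio for fixed $w$ and a constant ratio for $w=2$. Constant ratios for larger $w$ are known in planar graphs (Adjiashvili 2015) and for special failure families (Section 2.3). We are not aware of a constant ratio for arbitrary failure families with $w\ge3$.

Our method shows that the interval structure of Example 1 is always present. The withdrawals that need repair can be divided into boundedly many classes, each arranged along at most $w$ ordered sequences of arcs. A few shortest-path computations then repair a whole class.

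Our contributions are: (1) a decomposition of the minimal cuts of size at most $w$ into $2^{O(w^5\log w)}$ ordered classes; (2) a $2^{O(w^5\log w)}$-approximation for directed bulk-robust shortest path, relative to its natural linear program; (3) constant-factor certificates for linear Horn programs with bounded budget, domain size, and atom occurrences; and (4) lower bounds showing that each restriction is needed and that the integrality gap is at least exponential in $w$.

## 2 Preliminaries

### 2.1 Horn certificates

We use the model of Yang (2026). An instance has a ground definite Horn program $P$, trusted facts $B$, a target $q$, records $\mathcal E$, domains $D$, and a budget $k$. Record $e$ asserts an atom $\alpha(e)$, depends on the domains $\gamma(e)\subseteq D$, and has rational cost $c(e)$. It is *protected* if $\gamma(e)=\varnothing$. We allow zero costs. In our lower bounds they can be replaced by sufficiently small positive costs.

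**Definition 1 (Robust certificate).** A set $C\subseteq\mathcal E$ is *$k$-robust* if, for every $D'\subseteq D$ with $|D'|\le k$, the program derives $q$ from
$$B\cup\{\alpha(e):e\in C,\ \gamma(e)\cap D'=\varnothing\}.$$

An atom is *derived* if it is the head of a rule, and is an *evidence atom* otherwise. The program is *linear* if each body contains at most one derived atom.

### 2.2 Paths and cuts

Digraphs may have parallel arcs. We write $\delta^+(X)$ for the arcs leaving a vertex set $X$. Throughout, $s\ne t$ and $w\ge2$.

**Definition 2 (Bulk-robust shortest path).** The input is a digraph $G=(V,E)$ with nonnegative rational arc costs, vertices $s,t$, and a nonempty list $\Omega$ of arc sets, called *scenarios*. It has *width* at most $w$ if every scenario has at most $w$ arcs. The task is to find a cheapest $H\subseteq E$ such that $H\setminus F$ contains an $s$–$t$ path for every $F\in\Omega$.

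The natural relaxation has a capacity $x_e\ge0$ for each arc:
$$
\min\ c(x)=\sum_{e\in E}c(e)x_e
\quad\text{such that $x$ supports a unit $s$–$t$ flow in $G-F$ for all } F\in\Omega. \tag{1}
$$
It can be solved in polynomial time. A feasible $x$ also satisfies the constraint for every subset of a scenario.

Fix a digraph $H$. For an arc set $F$, let $S(F)$ be the set of vertices reachable from $s$ in $H-F$, and let $T(F)$ be the set of vertices that reach $t$ in $H-F$. The set $F$ is a *cut* if $S(F)$ and $T(F)$ are disjoint. A cut is *minimal* if no proper subset is a cut, and *minimum* if it has least cardinality.

A cut is minimal exactly when each of its arcs has its tail in $S(F)$ and its head in $T(F)$. In that case $F=\delta^+(S(F))$.

### 2.3 Relation to network design and flow augmentation

Chekuri and Jain (2024) treat undirected bulk-robust design with many terminal pairs, with a ratio polynomial in $w$ and polylogarithmic in the graph size. Dinitz et al. (2023) give a constant ratio for fixed $w$ and one undirected pair when $\Omega$ consists of all sets of at most $w$ edges that leave the pair connected in $G$. Independent failures with protected arcs are studied by Adjiashvili et al. (2022) and Bentert et al. (2025), and a recent preprint solves that model exactly for fixed budgets (arXiv:2612.36151). Our scenario list is arbitrary.

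The analysis uses the following theorem.

**Directed flow augmentation (Kim et al. 2022).** *For every digraph $H$ and all $s,t,w$, there is a random multiset $A$ of additional arcs such that each minimal cut of $H$ with at most $w$ arcs is a minimum cut of $H+A$ with probability at least $p(w)=2^{-O(w^4\log w)}$.*

Independent repetitions capture all cuts only after logarithmically many rounds. The deterministic version of Kim et al. also has a polylogarithmic factor in its number of outcomes. Such factors do little harm in a running time, but here every outcome adds to the cost of the solution. Section 3 removes them.

## 3 The Structure of Small Cuts

### 3.1 Rails and flags

**Definition 3 (Railed family).** A family $\mathcal C$ of minimal cuts is *railed* if there are pairwise disjoint sequences of arcs, called *rails*, such that every $F\in\mathcal C$ satisfies the following:

1. $F$ consists of exactly one arc from each rail.
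2. Every earlier arc of that rail has both ends in $S(F)$.
3. Every later arc of that rail has both ends in $T(F)$.

**Example 2.** The cuts $F_1,\dots,F_n$ of Example 1 are railed. The three rails are formed by the arcs $u_iu_{i+1}$, the arcs $u_iv_i$, and the arcs $v_{i-1}v_i$, each ordered by $i$. These cuts are not minimum, since only two arcs leave $s$. The second rail is not a path.

**Definition 4 (Flag).** A *flag* is a pair $(F,e)$, where $F$ is a minimal cut with $|F|\le w$ and $e\in F$.

The sets $S(F)$ can form arbitrarily large antichains under inclusion, as two long parallel paths show. We will push the cut of each flag toward $s$ while keeping its distinguished arc, in the spirit of important separators (Marx 2006). The main step is to show that only bounded antichains survive.

### 3.2 Shrinking a flag

**Lemma 1 (Homogeneous intervals).** *Suppose that each of $N\ge2m(4\nu m)^\nu$ indices is assigned a closed interval in each of at most $\nu$ systems, where $\nu\ge1$. Then there are $m$ indices whose intervals, in each system, either share a point or are pairwise disjoint.*

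*Proof.* Put $K=4\nu m$. While some unprocessed system has a point lying in at least a $1/K$ fraction of the current intervals, keep only those indices and mark the system processed. At the end, $N'\ge2m$ indices remain.

Join two indices if their intervals meet in an unprocessed system. When two intervals meet, one contains the left endpoint of the other. Each unprocessed system therefore contributes at most $N'^2/K$ edges, and the average degree is at most $N'/(2m)$. By Turán's theorem, there is an independent set of size at least $N'/(N'/(2m)+1)\ge m$. $\square$

**Lemma 2 (Shrinking).** *There is $M=2^{O(w^4\log w)}$ with the following property. Among any $M$ flags $(F_i,e_i)$ of a digraph $H$, not necessarily distinct, there are indices $i\ne j$ such that*
$$F^*=\delta^+\big(S(F_i\cup F_j)\big)$$
*forms a flag $(F^*,e_i)$. Moreover, $S(F^*)=S(F_i\cup F_j)\subseteq S(F_i)\cap S(F_j)$.*

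*Proof.* Set
$$m=2^{w^2}+1,\qquad N=2m(4w^2m)^{w^2},\qquad M=\lceil wN/p(w)\rceil .$$
Most of the work is to find $i\ne j$ such that the tail of $e_i$ is reachable in $H-(F_i\cup F_j)$.

*Step 1: common flow paths.* By flow augmentation and averaging, some $A$ makes $F_i$ a minimum cut of $H+A$ for at least $wN$ indices $i$. These cuts have a common size $\lambda\le w$. Choose arc-disjoint simple $s$–$t$ paths $P_1,\dots,P_\lambda$ in $H+A$. Each of these cuts consists of exactly one arc from each path. After renumbering the paths, keep $N$ indices with $e_i\in P_1$.

Let $X_i$ be the set reachable from $s$ in $(H+A)-F_i$. Number the vertices along each $P_a$, and let $r_a(i)$ be the position of the tail of the arc of $F_i$ on $P_a$. The vertices of $P_a$ in $X_i$ are exactly those at positions at most $r_a(i)$, since the later ones reach $t$ without using $F_i$. In particular, a walk inside $X_i$ avoids $F_i$.

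For a vertex $v$, put $I(v)=\{i:v\in X_i\}$, where $i$ ranges over the $N$ kept indices. These sets decrease weakly along each $P_a$. An arc outside the paths belongs to none of the cuts, so
$$
I(u)\subseteq I(v)\quad\text{for every arc $uv$ that lies on no }P_a. \tag{2}
$$

*Step 2: comparing the paths.* Fix an ordered pair $(a,b)$, possibly with $a=b$. Let $u_i$ be the vertex of $P_a$ at position $r_a(i)$. Let $\ell_{ab}(i)$ be the last position on $P_b$ whose vertex $v$ satisfies $I(u_i)\subseteq I(v)$. This position exists because $s$ qualifies. It is at most $r_b(i)$ because $i\in I(u_i)$.

Assign the interval $[\ell_{ab}(i),r_b(i)]$ to index $i$. Lemma 1 gives a set $J$ of $m$ indices whose intervals, for each $(a,b)$, share a point or are pairwise disjoint. Put
$$Z=\bigcap_{i\in J}X_i.$$
Call $a$ and $b$ *aligned* if, for all $i,j\in J$, we have $r_a(i)\le r_a(j)$ exactly when $r_b(i)\le r_b(j)$. This is an equivalence relation. We claim:

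> $(\ast)$ Let $u$ be a vertex of $P_a$ that lies in $X_i$ for some $i\in J$, and let $v$ be a vertex of $P_b$ outside $Z$. If $I(u)\subseteq I(v)$, then $a$ and $b$ are aligned.

Indeed, $I(u_i)\subseteq I(u)\subseteq I(v)$, so the position of $v$ is at most $\ell_{ab}(i)$. If the intervals for $(a,b)$ shared a point, we would have $\ell_{ab}(i)\le r_b(j)$ for all $j\in J$, and hence $v\in Z$. The intervals are therefore pairwise disjoint.

Now take two indices $j,j'\in J$, named so that $r_b(j)<\ell_{ab}(j')$. Then $r_b(j)<r_b(j')$. The vertex of $P_b$ at position $\ell_{ab}(j')$ is outside $X_j$, so $j\notin I(u_{j'})$. This says that $r_a(j)<r_a(j')$, which proves $(\ast)$.

*Step 3: excursions from $Z$.* Each $P_a$ has exactly one arc $\beta_a$ leaving $Z$. By (2), no other arc leaves $Z$. An *$a$-leg* is a path of $H$ that starts with $\beta_a$ and contains no other arc leaving $Z$. Once a leg returns to $Z$, it stays there.

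Let $Q$ be an $a$-leg inside $X_i$, where $i\in J$. We claim:

- (i) $Q$ lies inside $X_j$ for every $j\in J$ with $r_a(j)\ge r_a(i)$.
- (ii) If $Q$ ends at a vertex of $P_b$ outside $Z$, then $a$ and $b$ are aligned.

We first show that every vertex $v$ of $Q$ outside $Z$ has a *witness*: a vertex $u\in X_i$ on a path $P_{a'}$, with $a'$ aligned with $a$, such that $I(u)\subseteq I(v)$. The head of $\beta_a$ is its own witness. Proceed along $Q$, and consider an arc $vv'$ with both ends outside $Z$. If the arc lies on no flow path, the witness of $v$ serves for $v'$ by (2). If it lies on $P_b$, then $(\ast)$, applied to $v$ and its witness, shows that $b$ is aligned with $a$. In this case $v'$ is its own witness.

If $r_a(j)\ge r_a(i)$, alignment puts every witness in $X_j$. Every vertex of $Q$ is then in $X_j$, which proves (i). Applying $(\ast)$ to the last vertex and its witness proves (ii).

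*Step 4: a walk avoiding two cuts.* By (i), the sets $\{i\in J:Q\text{ lies inside }X_i\}$ are nested as $Q$ ranges over the $a$-legs. For each $(a,b)$ such that some $a$-leg ends at the tail of $\beta_b$, choose such a leg $Q_{ab}$ for which this set is largest.

At most $w^2$ legs are chosen, and $|J|>2^{w^2}$. Hence there are distinct $i,j\in J$ such that $X_i$ and $X_j$ contain exactly the same chosen legs. Name them so that $r_1(i)\le r_1(j)$.

Take a path in $H-F_i$ from $s$ to the tail of $e_i$. It lies inside $X_i$. Cutting it before each arc that leaves $Z$ gives an initial piece inside $Z$, followed by zero or more legs. Replace every $a$-leg that ends at the tail of some $\beta_b$ by $Q_{ab}$. The replacement lies inside $X_i$ by its choice, and therefore also inside $X_j$.

Only the last leg can remain unreplaced. If it does, the tail of $e_i$ is outside $Z$, since otherwise $e_i=\beta_1$. By (ii), the index $a$ of this leg is aligned with $1$. By (i), the leg lies inside $X_j$.

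We now have a walk of $H$ inside $X_i\cap X_j$ from $s$ to the tail of $e_i$. Thus this tail belongs to $Y=S(F_i\cup F_j)$.

*Step 5: the new cut.* The set $F^*=\delta^+(Y)$ is contained in $F_i\cup F_j$ and contains $e_i$. It satisfies
$$S(F^*)=Y\subseteq S(F_i)\cap S(F_j)\subseteq X_i\cap X_j .$$
If $F_i$ and $F_j$ use different arcs of $P_a$, only the earlier one has its tail in $X_i\cap X_j$. Hence $|F^*|\le\lambda\le w$.

Finally, the head of an arc in $F^*\cap F_i$ reaches $t$ inside $T(F_i)$. That set is disjoint from $Y$, so the path avoids $F^*$. The same argument applies to $F^*\cap F_j$. Therefore $F^*$ is a minimal cut. $\square$

### 3.3 The decomposition

**Theorem 1 (Rail decomposition).** *There is $\kappa(w)=2^{O(w^5\log w)}$ such that every family $\mathcal F$ of nonempty minimal $s$–$t$ cuts of size at most $w$, in any digraph, can be partitioned into at most $\kappa(w)$ railed families. The partition and its rails can be computed deterministically in time polynomial in the sizes of the digraph and of $\mathcal F$.*

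*Proof.* Consider all flags $\varphi=(F,e)$ with $F\in\mathcal F$. For each one maintain a *proxy* flag $(F_\varphi,e)$, initially $\varphi$ itself, and write $Y_\varphi=S(F_\varphi)$.

Repeat the following operation while possible. Find $\varphi,\psi$ such that $Y=S(F_\varphi\cup F_\psi)$ is a proper subset of $Y_\varphi$ and $\delta^+(Y)$ forms a flag with the arc of $\varphi$. Replace $F_\varphi$ by $\delta^+(Y)$. Each operation shrinks a vertex set, so the process takes polynomial time. Throughout, for $\varphi=(F,e)$,
$$Y_\varphi\subseteq S(F),\qquad e\in\delta^+(Y_\varphi),\qquad |\delta^+(Y_\varphi)|\le w.$$

Apply Lemma 2 to any $M$ final proxies. No operation is possible, so the pair it supplies satisfies $Y_\varphi=S(F_\varphi\cup F_\psi)\subseteq Y_\psi$. Order the flags by inclusion of their sets $Y_\varphi$, breaking ties arbitrarily. This order has no antichain of size $M$. By Dilworth's theorem (1950), it splits into at most $M$ chains, which bipartite matching finds in polynomial time.

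Within one chain, the flags whose sets are left by a given arc form an interval. Each flag lies in at most $w$ such intervals. Greedy interval coloring therefore gives the arcs $w$ colors so that arcs leaving a common set have different colors. Split the chain according to the color of each flag's distinguished arc.

This produces at most $wM$ *source groups*. For flags $\varphi=(F,e)$ and $\psi=(F',e')$ in one source group, with $e\ne e'$,
$$
Y_\varphi\subseteq Y_\psi\ \Longrightarrow\ \text{both ends of $e$ lie in }Y_\psi\subseteq S(F'). \tag{3}
$$
Indeed, the tail of $e$ lies in $Y_\psi$, and $e$ cannot leave $Y_\psi$ because it has the color of $e'$.

Run the same construction on the reversed digraph, with $s$ and $t$ exchanged. It gives at most $wM$ *target groups*, each with nested sets $Y'_\varphi$. Within a target group, for $e\ne e'$,
$$
Y'_\varphi\subseteq Y'_\psi\ \Longrightarrow\ \text{both ends of $e$ lie in }T(F'). \tag{4}
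$$

A *cell* is the intersection of a source group and a target group, listed in the order of the source chain. Flags with the same arc $e$ are consecutive in a cell. Otherwise (3) would put the head of $e$ in the set of an intermediate flag, and hence in the set of a later flag whose arc is $e$. Each cell thus defines a sequence of distinct arcs.

Suppose that $\varphi=(F,e)$ precedes $\psi=(F',e')$ in a cell, with $e\ne e'$. By (3), both ends of $e$ lie in $S(F')$. They do not lie in $T(F')$, so (4) excludes $Y'_\varphi\subseteq Y'_\psi$. Hence $Y'_\psi\subseteq Y'_\varphi$, and (4) puts both ends of $e'$ in $T(F)$.

Consequently, for every flag $(F,e)$ in a cell, earlier arcs of the sequence lie inside $S(F)$ and later arcs lie inside $T(F)$. In particular, the sequence contains no other arc of $F$.

Put two cuts in the same class if their flags occupy the same set of cells. There are at most
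$$\kappa(w)=\big((wM)^2+1\big)^w=2^{O(w^5\log w)}$$
classes. For a given class, restrict each of its cells to the flags of cuts in that class, and take the resulting arc sequences as rails. Conditions 1–3 of Definition 3 follow from the previous paragraph.

The rails are also disjoint. An arc $e$ on one rail comes from a flag $(F,e)$ with $F$ in the class. Every other cell of the class contains a flag $(F,e')$ with $e'\ne e$, so its sequence does not contain $e$. $\square$

The construction never runs flow augmentation. That theorem only bounds the number of chains.

**Corollary 1 (Augmentation with boundedly many outcomes).** *For every digraph $H$ containing an $s$–$t$ path, there are at most $\kappa(w)$ arc multisets $A$ such that each minimal cut $F$ with $|F|\le w$ is a minimum cut of some $H+A$, with $S(F)$ and $T(F)$ unchanged.*

*Proof.* Apply Theorem 1 to all these cuts. For each rail of a class, add arcs from $s$ to the first tail, from each head to the next tail, and from the last head to $t$. For $F$ in the class, every added arc lies inside $S(F)$ or inside $T(F)$. The rails now give $|F|$ arc-disjoint $s$–$t$ walks. $\square$

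## 4 Approximate Certificate Synthesis

### 4.1 Repairing a railed family

We let the fractional solution assign each cut to a pair of rails. Splitting covering constraints in this way is a standard device (Gaur, Ibaraki, and Krishnamurti 2002).

**Lemma 3 (Repair).** *Let $H\subseteq E$, and let $\mathcal C$ be a railed family of minimal cuts of $(V,H)$ with $\lambda\ge1$ given rails. Suppose that $x$ supports a unit $s$–$t$ flow in $G-F$ for every $F\in\mathcal C$. In polynomial time one can find $L\subseteq E$ of cost at most $\lambda^4c(x)$ such that $(H\cup L)\setminus F$ contains an $s$–$t$ path for every $F\in\mathcal C$.*

*Proof.* Let $G'$ be $G$ without the rail arcs. For $F\in\mathcal C$ and rails $a,b$, define
$$
\begin{aligned}
U_a(F)&=\{s\}\cup\{\text{heads of arcs before $F$ on rail }a\},\\
W_b(F)&=\{t\}\cup\{\text{tails of arcs after $F$ on rail }b\}.
\end{aligned}
$$
We have $U_a(F)\subseteq S(F)$ and $W_b(F)\subseteq T(F)$, and $G'$ contains no arc of $F$. Buying any path of $G'$ from $U_a(F)$ to $W_b(F)$ therefore repairs $F$.

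Conversely, every $s$–$t$ path in $G-F$ has such a subpath for some $(a,b)$. End the subpath at the tail of the first rail arc that comes after $F$, or at $t$ if there is none. Start it at the head of the preceding rail arc on the path, or at $s$ if there is none.

Decompose the unit flow for $F$ into paths. Some pair $(a,b)$ accounts for at least $1/\lambda^2$ of it. Assign $F$ to that pair. Then $x$ supports a flow of value $1/\lambda^2$ in $G'$ from $U_a(F)$ to $W_b(F)$.

Fix $(a,b)$ and consider the requirements $(U_a(F),W_b(F))$ assigned to it. Discard duplicates, and discard any requirement that contains another in both coordinates, since it is implied. The sets in each coordinate are nested. The remaining requirements can therefore be listed as $(U^1,W^1),\dots,(U^n,W^n)$ with
$$U^1\subset\dots\subset U^n,\qquad W^1\supset\dots\supset W^n.$$

Add vertices $z_0,\dots,z_n$ to $G'$. For each $i$, add free arcs from $z_{i-1}$ to every vertex of $U^i$, and from every vertex of $W^i$ to $z_i$. Compute a shortest $z_0$–$z_n$ path and buy its original arcs.

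This path meets each requirement $i$. Let $z_j$ be the first added vertex it visits with $j\ge i$, and let $z_h$ be the previous added vertex, so that $h<i$. Between them it contains a path of $G'$ from $U^{h+1}\subseteq U^i$ to $W^j\subseteq W^i$.

To bound its cost, give original arcs capacity $\lambda^2x_e$ and added arcs capacity $1$. Let $X$ be a vertex set containing $z_0$ but not $z_n$. Choose $i$ with $z_{i-1}\in X$ and $z_i\notin X$. Either an added arc leaves $X$, or $U^i\subseteq X$ and $W^i\cap X=\varnothing$. In both cases the capacity leaving $X$ is at least $1$. So there is a unit flow of cost at most $\lambda^2c(x)$, and a shortest path costs no more.

Taking the union over the $\lambda^2$ pairs proves the lemma. $\square$

### 4.2 The approximation algorithm

Following the augmentation scheme of Adjiashvili, Stiller, and Zenklusen (2015), we handle subsets of scenarios in order of size.

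**Algorithm 1 (Bulk-robust path by rail repair).**

*Input:* $G$, costs, $s$, $t$, and scenarios $\Omega$ of width at most $w$.
*Output:* A feasible arc set, or INFEASIBLE.

1. If some scenario is a cut of $G$, return INFEASIBLE.
2. Compute an optimal solution $x$ of (1).
3. Let $H$ be the arc set of a shortest $s$–$t$ path.
4. For $h=1,\dots,w$:
   1. Let $\mathcal F$ consist of the $h$-element subsets $F$ of scenarios for which $H\setminus F$ has no $s$–$t$ path.
   2. Partition $\mathcal F$ into railed families of $(V,H)$ by Theorem 1.
   3. Compute a repair for each family by Lemma 3, and then add all repairs to $H$.
5. Return $H$.

**Theorem 2 (Constant ratio for fixed width).** *Algorithm 1 is deterministic and runs in time $2^{O(w)}$ times a polynomial in the input size. On every feasible directed instance of width at most $w$, it returns a feasible set of cost at most $f(w)$ times the optimum of (1), where*
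$$f(w)=1+w^5\kappa(w)=2^{O(w^5\log w)}.$$

*Proof.* We show that after round $h$, the set $H$ survives the removal of every scenario subset of size at most $h$. Step 3 establishes this for $h=0$.

Consider $F\in\mathcal F$ in round $h$. Every proper subset of $F$ leaves an $s$–$t$ path in $H$. Hence $F\subseteq H$, and $F$ is a minimal cut of $(V,H)$. Theorem 1 therefore applies, and Lemma 3 repairs every member of $\mathcal F$. After round $w$, the set $H$ is feasible.

The initial path costs at most $c(x)$. Each round repairs at most $\kappa(w)$ families, at cost at most $w^4c(x)$ each. This gives the ratio. There are at most $2^w|\Omega|$ scenario subsets, which gives the running time. $\square$

The same asymptotic ratio holds in undirected graphs: replacing each edge by two opposite arcs at most doubles the width and the optimum. Failures of vertices other than $s$ and $t$ are covered by splitting each such vertex into a free arc.

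### 4.3 Linear Horn programs

**Theorem 3 (Approximate certification).** *Fix $k\ge0$ and $d,\Delta\ge1$. Consider certification instances with budget $k$ in which the program is linear, each domain affects at most $d$ records, and each evidence atom occurs in at most $\Delta$ rule bodies. A deterministic polynomial-time algorithm either correctly reports infeasibility or returns a $k$-robust certificate of cost at most*
$$\Delta\cdot f\big(\max\{2,kd\Delta\}\big)$$
*times the optimum.*

*Proof.* If $q$ is not derived, replace the program by the single rule $q'\leftarrow q$ with a new target $q'$. We may thus assume that $q$ is derived.

Create a vertex $s$ and a vertex for each derived atom, and let $t$ be the vertex of $q$. For each derived atom $v$, add an arc $sv$ for every record asserting $v$, and a free arc $sv$ if $v\in B$.

Consider a rule $v\leftarrow u,g_1,\dots,g_m$, where $u$ is its derived premise. Take $u=s$ if it has none. Create a private sequence of $m$ stages starting at $u$, followed by a free arc to $v$. Stage $i$ has one parallel arc for each record asserting $g_i$, and a free arc if $g_i\in B$.

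Every arc representing a record has that record's cost. Each record has at most $\Delta$ arcs. By induction on derivations and on paths, a record set derives $q$ exactly when its arcs, together with the free arcs, contain an $s$–$t$ path.

For every withdrawal of at most $k$ domains, form the scenario consisting of the arcs of all invalidated records. There are at most $(|D|+1)^k$ scenarios, each with at most $kd\Delta$ arcs.

A robust certificate gives a feasible arc set of at most $\Delta$ times its cost. Conversely, the records represented in a feasible arc set form a robust certificate of no greater cost. Apply Theorem 2. $\square$

The theorem permits recursion, protected records, replicated assertions, and records that depend on arbitrarily many domains. It covers every fixed regular path query between given endpoints, with or without inverse edges. Grounding an automaton uses each edge atom at most once per transition, so $\Delta$ depends only on the query.

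### 4.4 Computational complexity

The reductions below show the limits of Theorems 2 and 3. They adapt familiar covering constructions for robust paths (Adjiashvili, Stiller, and Zenklusen 2015; Adjiashvili 2015; Bentert et al. 2025).

**Proposition 1 (Dependence on the width).**

*(a) For infinitely many $w$, relaxation (1) has integrality gap $\Omega(2^{w/2})$.*

*(b) For every $w\ge4$ and $\varepsilon>0$, approximation within $w/2-1+1/(2w)-\varepsilon$ is NP-hard. This holds for reachability certification with $k=1$ and $w$ records per domain.*

*Proof.* (a) The flow relaxation of directed Steiner tree with $m$ terminals has gap $\Omega(\sqrt m)$ for infinitely many $m$ (Zosin and Khuller 2002). Let $s$ be the root of such an instance. Attach a binary tree of free arcs, directed toward a new vertex $t$, whose leaves are the terminals and whose depth is $w=\lceil\log_2m\rceil$.

The scenario for a terminal consists of the at most $w$ tree arcs that enter its path to $t$ from the side. In that scenario, $t$ can be reached only through this terminal. The integral and fractional optima therefore equal those of the Steiner instance.

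(b) Vertex cover in $w$-uniform $w$-partite hypergraphs, with the partition given, is NP-hard to approximate within the stated factor (Guruswami, Sachdeva, and Saket 2015). For each part, create a separate $s$–$t$ path with one free arc per vertex of the part. Give each of these arcs a protected parallel arc of cost $1$.

Each hyperedge defines a domain containing the $w$ free arcs of its vertices. With all free arcs selected, this withdrawal is survived exactly when a corresponding parallel arc is bought. Feasible purchases are thus the vertex covers. $\square$

**Proposition 2 (Each restriction is needed).** *Drop any one of the following from Theorem 3: linearity, the bound on $d$, the bound on $\Delta$, or the bound on $k$. Then no polynomial-time constant-factor approximation exists unless P = NP, even if the remaining bounds are at most two.*

*Proof.* Set Cover has no constant-factor approximation unless P = NP (Dinur and Steurer 2014). Take elements $1,\dots,n$ and sets $\sigma$. In each construction, every set has one record of cost $1$ and all other records are free. Unless stated otherwise, the record for $\sigma$ is protected and asserts $y_\sigma$.

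*Unbounded $d$.* Use the rule $q\leftarrow g$, one domain per element, and $k=1$. The record for $\sigma$ asserts $g$ and depends on the elements outside $\sigma$. It survives withdrawal of $i$ exactly when $i\in\sigma$.

*Unbounded $\Delta$.* Take $k=0$, an unconditional rule for $z_0$, and the rules $z_i\leftarrow z_{i-1},y_\sigma$ for $i\in\sigma$. The target is $z_n$.

In the last two constructions, include the rules $v_\sigma\leftarrow y_\sigma$, and $z_i\leftarrow v_\sigma$ for $i\in\sigma$. Then $z_i$ is derivable exactly when element $i$ is covered.

*Unbounded $k$.* Add the rules $q\leftarrow z_i,g_i$, where $g_i$ has one record with a private domain. Take $k=n-1$. Withdrawing every domain except that of $g_i$ forces a derivation of $z_i$.

*Nonlinear rules.* Make $a_0$ and $b_{n+1}$ unconditional. For $1\le i\le n$, add
$$a_i\leftarrow a_{i-1},g_i,\qquad b_i\leftarrow b_{i+1},h_i,\qquad q\leftarrow a_i,b_i,z_i.$$
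Each $g_i$ and $h_i$ has one record. Domain $i$ affects the records for $g_{i+1}$ and $h_{i-1}$, where these exist, and $k=1$. After its withdrawal, $a_j$ is derivable only for $j\le i$ and $b_j$ only for $j\ge i$. The target then requires $z_i$.

In all four cases, a selection containing the free records is robust exactly when its sets form a cover. $\square$

## 5 Conclusion

For linear Horn programs with bounded budget, domain size, and atom occurrences, minimum-cost robust certificates can be approximated within a factor independent of the size of the knowledge base. The reason is that the small minimal cuts of any digraph form boundedly many railed families, and shortest paths repair each family at a cost proportional to the linear programming bound.

Our constant is too large to predict practical performance, and we report no experiments. The worst-case integrality gap lies between $\Omega(2^{w/2})$, for infinitely many $w$, and $2^{O(w^5\log w)}$. Determining it remains open, as does the question of whether undirected graphs admit a ratio polynomial in $w$ alone.
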